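\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A short proof that symmetric matrices of maximal spread have extreme entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spread of a real symmetric matrix is its largest eigenvalue minus its smallest one. Biborski proved that a matrix of maximal spread among the symmetric matrices of order $n\geq2$ with entries in $[a,b]$ has all its entries in $\{a,b\}$. We give a short proof of this theorem. It uses only Rayleigh's principle and the fact that a product of two nonzero complex numbers is nonzero.
\end{abstract}

\section{Introduction}

Write $S_n(\mathbb{R})$ for the space of real symmetric matrices of order $n$, and $\lambda_1^A\geq\dots\geq\lambda_n^A$ for the eigenvalues of $A\in S_n(\mathbb{R})$. The \emph{spread} of $A$, introduced by Mirsky \cite{Mir}, is
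\[
s_n(A)=\lambda_1^A-\lambda_n^A .
\]
Our only tool is Rayleigh's principle, which is immediate in an orthonormal eigenbasis: for $B\in S_n(\mathbb{R})$ and a unit vector $x\in\mathbb{R}^n$,
\begin{equation}\label{ray}
\lambda_n^B\leq x^TBx\leq\lambda_1^B,
\end{equation}
and equality on the right implies $Bx=\lambda_1^Bx$.

For real $a<b$, let $S_n[a,b]$ consist of the matrices in $S_n(\mathbb{R})$ with all entries in $[a,b]$. This set is a cube, and its extreme points are the matrices with all entries in $\{a,b\}$. We assume $n\geq2$ throughout, since $s_1$ vanishes identically. The standard basis of $\mathbb{R}^n$ is $e_1,\dots,e_n$.

Zhan \cite{Zhan} asked which matrices maximize $s_n$ on $S_n[a,b]$. That some extreme point does so was shown in \cite{Zhan} and by Fallat and Xing \cite{FaXi}. Biborski \cite[Theorem 5]{Bib} proved that \emph{every} maximizer is an extreme point. That proof rests on three lemmas: the equality case of $s_n(A+B)\leq s_n(A)+s_n(B)$, a property of maxima of convex functions, and the strict growth of the maximal spread with $n$. It then distinguishes cases, according to whether changing an entry moves the extreme eigenvalues and whether the entry is diagonal, and in each case passes to a smaller matrix.

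The proof given here needs none of these lemmas, no case analysis and no change of order. Let $u,v$ be orthonormal eigenvectors for the two extreme eigenvalues of a maximizer. The number $u_ju_k-v_jv_k$, whose sign determines the $(j,k)$ entry, is the real part of
\[
(u_j+\mathrm{i}v_j)(u_k+\mathrm{i}v_k).
\]
If the real part vanishes, maximality forces the imaginary part to vanish too. One of the factors is then zero, which is easily excluded.

This factorization is the one step that we have not seen elsewhere. For graphs, the sign rule is due to Gregory, Hershkowitz and Kirkland \cite[Lemma 3.4]{GHK}. The observation that $u$ is an eigenvector of the perturbation occurs in \cite{Bib} and in the work of Breen, Riasanovsky, Tait and Urschel \cite[Lemmas 2.1 and 3.6]{BRTU}. The latter authors prove the corresponding nonvanishing statement for graphs and, using also the orthogonality of $u$ and $v$, for graphons. They rely on the positivity of the Perron vector, which is not available when negative entries are allowed. The last step of our proof is a one-entry form of the bordering argument in \cite[Lemma 4]{Bib}.

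Section 2 records what \eqref{ray} says about a maximizer. Section 3 proves Biborski's theorem as \textbf{Theorem \ref{main}}, and Section 4 illustrates it on $S_3[0,1]$.

\section{Maximizers of the spread on an arbitrary set of real symmetric matrices}

\begin{lemma}\label{lem}
Let $A$ maximize $s_n$ on a set $V\subset S_n(\mathbb{R})$, and let $u,v$ be unit eigenvectors of $A$ for $\lambda_1^A,\lambda_n^A$. If $A+X\in V$, then $u^TXu-v^TXv\leq0$. If equality holds, then $Xu\in\mathbb{R}u$.
\end{lemma}

\begin{proof}
Put $B=A+X$. By \eqref{ray} and the maximality of $A$,
\[
s_n(A)+u^TXu-v^TXv=u^TBu-v^TBv\leq\lambda_1^B-\lambda_n^B\leq s_n(A).
\]
Equality forces $u^TBu=\lambda_1^B$, and then $Xu=Bu-Au=(\lambda_1^B-\lambda_1^A)u$.
\end{proof}

\section{Maximizers of the spread on $S_n[a,b]$}

\begin{theorem}[Biborski]\label{main}
Let $n\geq2$ and $a<b$. If $A=(a_{jk})$ maximizes $s_n$ on $S_n[a,b]$, then every entry of $A$ is $a$ or $b$. That is, $A$ is an extreme point of $S_n[a,b]$.
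\end{theorem}

\begin{proof}
Choose orthonormal eigenvectors $u,v$ of $A$ for $\lambda_1^A,\lambda_n^A$, and put $w_{jk}=u_ju_k-v_jv_k$. For any $j,k$, equal or not, the matrix $X=t(e_je_k^T+e_ke_j^T)$ satisfies
\[
u^TXu-v^TXv=2tw_{jk},\qquad Xu=t(u_ke_j+u_je_k).
\]
We have $A+X\in S_n[a,b]$ for small $t>0$ if $a_{jk}<b$, and for small $t<0$ if $a_{jk}>a$. In particular, some $t\neq0$ is always allowed. So Lemma \ref{lem} gives
\begin{gather}
w_{jk}>0\ \Longrightarrow\ a_{jk}=b,\qquad w_{jk}<0\ \Longrightarrow\ a_{jk}=a,\label{sign}\\
w_{jk}=0\ \Longrightarrow\ u_ke_j+u_je_k\in\mathbb{R}u.\label{zero}
\end{gather}

It remains to exclude $w_{jk}=0$. If this holds, the vector in \eqref{zero} is orthogonal to $v$, so $u_kv_j+u_jv_k=0$. Hence
\[
(u_j+\mathrm{i}v_j)(u_k+\mathrm{i}v_k)=w_{jk}+\mathrm{i}(u_kv_j+u_jv_k)=0,
\]
and by symmetry we may assume $u_j=v_j=0$. Choose $l$ with $u_l\neq0$. Then $w_{jl}=0$, and \eqref{zero} for the pair $(j,l)$ gives $u_le_j\in\mathbb{R}u$. This is impossible, since the $j$-th coordinate of $u_le_j$ is nonzero while that of $u$ is zero.
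\end{proof}

The proof compares $A$ only with arbitrarily close matrices, so it applies unchanged to local maximizers. It also contains the two consequences stated in \cite[Corollaries 6 and 7]{Bib}.

\begin{corollary}\label{cor}
Let $A$ maximize $s_n$ on $S_n[a,b]$, and let $u,v$ be any unit eigenvectors for $\lambda_1^A,\lambda_n^A$. Then $u_ju_k\neq v_jv_k$ for all $j,k$. Moreover, both $a$ and $b$ occur on the diagonal of $A$.
\end{corollary}

\begin{proof}
Since $S_n[a,b]$ contains a non-scalar matrix, $s_n(A)>0$, and so $u\perp v$. The preceding proof therefore shows that every $w_{jk}$ is nonzero. As $\sum_jw_{jj}=\|u\|^2-\|v\|^2=0$, the numbers $w_{jj}$ take both signs, and \eqref{sign} applies.
\end{proof}

\section{Maximizers of the spread on $S_3[0,1]$}

As an illustration we recover \cite[Corollary 8]{Bib}. We follow the counting argument used there, but do not need the description of rank two maximizers from \cite{FaXi}.

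\begin{corollary}
The maximum of $s_3$ on $S_3[0,1]$ is $2\sqrt3$. It is attained exactly by the three matrices with one diagonal entry $0$ and all other entries $1$.
\end{corollary}

\begin{proof}
These three matrices have eigenvalues $0$ and $1\pm\sqrt3$, hence spread $2\sqrt3$. Let $A$ be a maximizer. By Theorem \ref{main} and Corollary \ref{cor}, its entries lie in $\{0,1\}$ and both values occur on the diagonal. Now
\[
12\leq s_3(A)^2=2\tr(A^2)-2(\lambda_2^A)^2-(\lambda_1^A+\lambda_3^A)^2<2\tr(A^2),
\]
where the last inequality is strict because $\tr A\neq0$. Since $\tr(A^2)$ counts the ones in $A$, there are at most two zeros. One of them is diagonal and off-diagonal zeros come in pairs, so all zeros are diagonal. With two zeros, the eigenvalues would be $-1$ and $1\pm\sqrt2$, and the spread would be $2+\sqrt2<2\sqrt3$. So there is exactly one.
\end{proof}

These maximizers have rank two. Fallat and Xing \cite[Conjecture 2.7]{FaXi} conjectured that the maximum on $S_n[a,b]$ is always attained at an extreme point of rank two. Further cases, including $S_n[0,1]$ for $n\leq8$ and for $n$ divisible by $3$, are established in \cite{CCGSS}. To our knowledge the general conjecture is still open.

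\end{document}
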